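\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ord}{ord}

\title{Globally Convergent Estimation of the Classical Continuous Stirred Tank Reactor from Temperatures Alone:\\ One Sinusoid Is Enough}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a \emph{globally exponentially convergent} on-line estimator for the classical non-adiabatic stirred tank reactor, with one first-order Arrhenius reaction, that measures \emph{only} the reactor, feed and jacket temperatures. It recovers the conversion and the five parameter groups that these signals can determine, including both Arrhenius constants. The estimator is an ordinary differential equation that uses neither derivatives of the measurements nor bounds on the parameters. It needs persistent excitation. We prove that, with constant feed temperature, a \emph{single sinusoid} in the jacket temperature provides it, for every nonzero amplitude and frequency, every reactor with nonzero heat of reaction and every initial state. The proof rests on a transcendence theorem: for inputs built from polynomials, exponentials and sinusoids, a non-constant reactor temperature satisfies no algebraic differential equation of order less than three. Exact convergence is proved for noise-free data. With a small dead zone that dominates the measurement errors, the asymptotic error is at most proportional to its width.
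\end{abstract}

\section{Introduction}

The jacketed continuous stirred tank reactor (CSTR) is a standard model of process monitoring and control \cite{DOC}. Its parameters are poorly known, and the activation energy sits inside an exponential of the temperature, where it cannot be separated from the measured signals. Pyrkin, Bobtsov, Ortega, Romero and Dochain \cite{PYR} designed a globally convergent estimator for this model under two requirements: the concentration is measured on-line, and the pre-exponential factor $k_0$ is known. They left the removal of the second as an open problem. The first is the more serious in practice, since many reactors have no on-line analyzer. It is also essential to their method, which begins by cancelling the reaction rate between two measured balances.

The main contribution of this paper is to remove \emph{both} requirements. Three ingredients are used. A change of the temperature scale gives an exact regression that contains no concentration and only one non-separable parameter. Least squares, coupled with a scalar search, then solves this regression globally. Finally, and this is the hardest part, we \emph{prove} that the regression is persistently exciting for ordinary test inputs. Our main result therefore makes no assumption on the state trajectory.

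Observers that do without concentration measurements usually need part of the model. Asymptotic observers and their refinements \cite{BASDOC,DOC,GPEBO} use known transport and yield coefficients, and the global reactor observer of \cite{BMR} uses known kinetics. Differential elimination \cite{LJUGLA} handles unknown parameters but requires derivatives of the data; see \cite{BDO} for a recent treatment of noisy data. The closest general design is that of Tyukin \emph{et al.} \cite{TYU08,TYU13}, who search for the nonlinear parameters at a speed proportional to the output error. They assume a known compact parameter set, a sufficiently small gain and a nonlinear excitation condition. We borrow their search, and remove the first two assumptions by slowing it down progressively, an idea of M{\aa}rtensson \cite{MAR}. Output transformations \cite{KRERES}, adaptive observer forms \cite{BASGEV} and the elimination of linear parameters by least squares \cite{GOLPER} are classical.

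As for excitation, linear theory asks for as many spectral lines as there are parameters \cite{BOYSAS}, and nonlinear theory guarantees that \emph{generic} inputs are informative \cite{SUS}. Neither covers a given sinusoid applied to a given reactor. To treat all of them, with no exceptional set, we adapt the method used to prove the irreducibility of the first Painlev\'e equation \cite{NIS}.

\medskip
\noindent\textbf{Notation.} $\R_+$ is the set of positive reals. For a vector $\zeta$ we write $\zeta_{i,j}:=\col(\zeta_i,\dots,\zeta_j)$. The operator $p:=\dd/\dd t$ acts in the sense of distributions. An \emph{exponential polynomial} is a finite sum of terms $c\,t^je^{\omega t}$, with $c,\omega\in\mathbb C$ and integer $j\ge0$. A bounded vector signal $f$ is \emph{persistently exciting} (PE) if there are $\tau,c>0$ with $\int_t^{t+\tau}ff^\top\ge cI$ for all large $t$. In inequalities, $C$ and $c$ are positive constants that may change from line to line.

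\section{System Model and Main Result}

The model is the one considered in \cite{PYR}:
\begin{align*}
\dot C_A&=\frac qV(C_{in}-C_A)-k_0e^{-\frac{E_a}{RT}}C_A,\\
\dot T&=\frac qV(T_{in}-T)-\frac{\Delta H}{\rho C_p}k_0e^{-\frac{E_a}{RT}}C_A+\frac{hA}{\rho C_pV}(T_w-T).
\end{align*}
Here $C_A\ge0$ is the concentration, and $T,T_{in},T_w\in\R_+$ are the reactor, feed and jacket temperatures. All the constants are \emph{unknown}. They are positive, except for $\Delta H\neq0$, whose sign is also unknown.

In terms of the unconverted fraction $x:=C_A/C_{in}$ the model reads
\begin{subequations}\label{sys}
\begin{align}
\dot x&=d(1-x)-k(T)x,\qquad k(T):=k_0e^{-E/T},\\
\dot T&=d(T_{in}-T)+a(T_w-T)+Bk(T)x,
\end{align}
\end{subequations}
with the parameter vector
\[
\theta:=\col(d,a,B,k_0,E)=\col\Big(\frac qV,\ \frac{hA}{\rho C_pV},\ -\frac{\Delta H\,C_{in}}{\rho C_p},\ k_0,\ \frac{E_a}{R}\Big).
\]
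The temperature depends on the reactor only through $\theta$ and $x(0)$, so nothing beyond $\theta$ and $x$ can be learned from it. If the feed concentration $C_{in}$ is known, they give $C_A$, $k_0$ and all the parameters estimated in \cite{PYR}.

\begin{assumption}\label{ass1}
Only $T$, $T_{in}$ and $T_w$ are measured. The inputs $T_{in}$ and $T_w$ are piecewise continuous, with values in a compact subset of $\R_+$.
\end{assumption}

Under this assumption $0\le x\le\max\{1,x(0)\}$. Moreover $T$ stays in a compact subset of $\R_+$, because $k\le k_0$ and $k(T)\to0$ as $T\to0^+$.

\begin{assumption}\label{ass2}
The inputs are of one of the following types.
\begin{itemize}
\item[(a)] $T_{in}$ and $T_w$ are finite sums of constants and sinusoids, and neither $T_w-T_{in}$ nor $dT_{in}+aT_w$ is constant.
\item[(b)] $T_{in}$ is constant and $T_w$ is piecewise constant with infinitely many jumps. The times between consecutive jumps lie in an interval $[\tau_1,\tau_2]\subset\R_+$. The sizes of the jumps and $|T_w-T_{in}|$ are bounded away from zero.
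\end{itemize}
\end{assumption}

In particular, (a) holds for every $\theta$ if $T_{in}$ is constant and $T_w=T_0+T_1\sin\omega t$, with $0<T_1<T_0$ and $\omega\ne0$. Our main result is the following.

\begin{proposition}\label{pro1}
There is an explicit on-line estimator
\[
\dot\chi=F_\chi(\chi,T,T_{in},T_w),\qquad (\hat\theta,\hat x)=H_\chi(\chi),\qquad \chi\in\mathcal X\subset\R^{n_\chi},
\]
with locally Lipschitz mappings and a dead zone of adjustable width $\delta\ge0$, that uses no information on $\theta$ and has the following properties. Consider any reactor \eqref{sys} verifying Assumptions \ref{ass1} and \ref{ass2}, any $x(0)\ge0$, $T(0)>0$, and any $\chi(0)\in\mathcal X$.
\begin{itemize}
\item[(i)] If the measurements are exact and $\delta=0$, all signals are bounded and
\[
\lim_{t\to\infty}\big(|\hat\theta(t)-\theta|+|\hat x(t)-x(t)|\big)=0\quad\text{exponentially.}
\]
\item[(ii)] There are $c_0,\delta_0,M>0$ such that, if $0<\delta\le\delta_0$ and the three measurements carry arbitrary measurable errors bounded by $c_0\delta$, all signals are bounded and
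\[
\limsup_{t\to\infty}\big(|\hat\theta(t)-\theta|+|\hat x(t)-x(t)|\big)\le M\delta .
\]
\end{itemize}
The rate in (i) and the constants in (ii) may depend on the reactor, the inputs, the tuning and the initial conditions. They do not depend on $\delta$ or on the measurement errors.
\end{proposition}

The proof also decides which finite records determine the reactor, for a class of inputs that includes the constant ones.

\begin{proposition}\label{pro2}
Let $T_{in}$ and $T_w$ be positive exponential polynomials on an open interval, however short. The three temperatures on that interval determine $\theta$ and $x$ uniquely if and only if $T$ is not constant on it.
\end{proposition}

\section{Proof of Propositions \ref{pro1} and \ref{pro2}}

The proof has four steps. We derive the regression in Subsection \ref{sub1}, and solve it under a PE condition in Subsection \ref{sub2}. Subsection \ref{sub3} contains the transcendence theorem. In Subsection \ref{sub4} we deduce from it both Proposition \ref{pro2} and the PE condition.

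\subsection{A regression without the concentration}\label{sub1}

Put $w:=Bx$, $\beta:=dB\ne0$ and $r:=k(T)w$. With
\[
v:=\col(T-T_{in},\,T-T_w),\qquad \xi:=\col(\dot T,v),
\]
the model \eqref{sys} becomes
\begin{equation}\label{wr}
\dot w=\beta-dw-r,\qquad r=[\,1\ \ d\ \ a\,]\,\xi .
\end{equation}
Fix any reference temperature $T_r>0$, and let $k_r:=k(T_r)$. For a \emph{trial value} $\vartheta>0$ of $E$ define
\[
\psi(T,\vartheta):=e^{\vartheta(1/T-1/T_r)},\qquad \Psi(T,\vartheta):=\int_{T_r}^T\psi(T',\vartheta)\,\dd T' .
\]
The new temperature scale $\Psi$ is the induction-time integral familiar from thermal explosion theory. Define also
\begin{align*}
b(t,\vartheta)&:=\col(\Psi,\ \psi v,\ \Psi,\ \psi v,\ T,\ v,\ 1)\in\R^{10},\\
N(p)&:=\diag(p^2,p,p,\ p,1,1,\ p,1,1,\ 1).
\end{align*}
The vector $b$ is a static function of the measurements and of $\vartheta$. For constant $\vartheta$ we have $p\Psi=\psi\dot T$, and hence
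\begin{equation}\label{Omega}
\Omega(\cdot,\vartheta):=N(p)\,b(\cdot,\vartheta)=\col\big(p(\psi\xi),\ \psi\xi,\ \xi,\ 1\big).
\end{equation}
Fix $\lambda>0$ and let
\[
\phi(\cdot,\vartheta):=\mathcal H(p)\big(b(\cdot,\vartheta)\big),\qquad \mathcal H(p):=\frac{N(p)}{(p+2\lambda)^3}.
\]
This filter is strictly proper. Each diagonal entry is realized minimally, with an arbitrary initial state that does not depend on $\vartheta$.

\begin{lemma}\label{lem1}
Let
\begin{equation}\label{eta}
\eta:=\col(1,\ d,\ a,\ \ d,\ d^2,\ da,\ \ k_r,\ k_rd,\ k_ra,\ \ -k_rdB).
\end{equation}
Then $\eta^\top\Omega(\cdot,E)=0$, and $|\eta^\top\phi(t,E)|\le Ce^{-3\lambda t/2}$.
\end{lemma}

\begin{proof}
For $\vartheta=E$ we have $\psi=k_r/k$, so that $\psi r=k_rw$. Multiplying the first equation of \eqref{wr} by $k_r$ gives
\begin{equation}\label{true}
p(\psi r)+d\,\psi r+k_r(r-\beta)=0 .
\end{equation}
By the second equation of \eqref{wr}, this is $\eta^\top\Omega=0$. Therefore $(p+2\lambda)^3\eta^\top\phi=0$, which gives the bound.
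\end{proof}

\subsection{Estimation of $\theta$ and $x$ assuming excitation}\label{sub2}

In this subsection Assumption \ref{ass2} is replaced by the following condition, which we later derive from it.

\begin{assumption}\label{ass3}
The signal $\phi(\cdot,\vartheta)$ is PE for every $\vartheta\in\R_+\setminus\{E\}$. The signal $\col\big(\phi_{2,10}(\cdot,E),\ \eta^\top\partial_\vartheta\phi(\cdot,E)\big)$ is also PE.
\end{assumption}

Choose a continuous, piecewise affine function $S:[0,\infty)\to\R_+$, with finitely many pieces on each bounded interval. We require its slopes to be nonzero and to tend to zero, and
\[
\liminf_{s\to\infty}S(s)=0,\qquad\limsup_{s\to\infty}S(s)=\infty .
\]
For example, given any $E_r>0$, let $S$ pass successively through $E_r$, $2E_r$, $E_r/2$, $3E_r$, $E_r/3,\dots$, with slope $\pm E_r/j$ on the $j$-th piece.

\begin{proposition}\label{pro3}
Consider \eqref{sys} verifying Assumptions \ref{ass1} and \ref{ass3}. For arbitrary gains $\lambda,\gamma>0$ define the estimator
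\begin{subequations}\label{est}
\begin{align}
\hat E&=S(s),\qquad \hat\phi=\mathcal H(p)\big(b(\cdot,\hat E(\cdot))\big),\qquad \varphi=\hat\phi_{2,10},\\
\hat\eta_1&=1,\qquad e=\hat\eta^\top\hat\phi,\qquad \dot{\hat\eta}_{2,10}=-F\varphi e,\\
\dot F&=2\lambda F-F\varphi\varphi^\top F,\qquad \dot Q=-2\lambda Q+e^2,\\
\dot s&=\gamma\min\big\{1,\ \max\{0,\sqrt Q-\delta\}\big\},
\end{align}
\end{subequations}
where $b$ is evaluated at the measured temperatures. The remaining estimates are
\begin{subequations}\label{out}
\begin{align}
\hat d&=\hat\eta_2,\qquad \hat a=\hat\eta_3,\qquad \hat k_0=\hat\eta_7\,e^{\hat E/T_r},\\
\dot{\hat B}&=-\gamma\hat\eta_8(\hat\eta_8\hat B+\hat\eta_{10}),\qquad
\dot{\hat x}=\hat\eta_2(1-\hat x)-\frac{\hat\eta_7}{\psi(T,\hat E)}\,\hat x .\label{outb}
\end{align}
\end{subequations}
Let $\mathcal X$ be the set of estimator states with $F=F^\top>0$, $Q>0$ and $s\ge0$. Then claims (i) and (ii) of Proposition \ref{pro1} hold.
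\end{proposition}

\begin{proof}
We treat both claims together. Let $\epsilon\ge0$ bound the measurement errors, with $\epsilon\le\frac12\inf T$. Since $0\le\dot s\le\gamma$ and
\[
\frac{\dd}{\dd t}F^{-1}=-2\lambda F^{-1}+\varphi\varphi^\top,
\]
the solution exists for all $t\ge0$ and stays in $\mathcal X$. Write $\sigma:=\sqrt Q$, $\tilde E:=\hat E-E$, $\tilde\eta:=\hat\eta-\eta$ and
\[
\|f\|_t^2:=\int_0^te^{-2\lambda(t-t')}|f(t')|^2\,\dd t' .
\]
We give the filters that define $\phi$ the same initial state as those that define $\hat\phi$. This does not affect Assumption \ref{ass3}. The impulse response of $\mathcal H$ is $O(e^{-3\lambda t/2})$. By Young's inequality, $\|\mathcal H(p)(f)\|_t\le C\|f\|_t$ for zero initial state.

\smallskip
\emph{Step 1: bounds on the residual.} For a constant $\zeta\in\R^{10}$ with $\zeta_1=1$, let
\[
U:=(\hat\eta-\zeta)_{2,10}^\top F^{-1}(\hat\eta-\zeta)_{2,10}.
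\]
Since $\varphi^\top(\hat\eta-\zeta)_{2,10}=e-\zeta^\top\hat\phi$, we get $\dot U=-2\lambda U+(\zeta^\top\hat\phi)^2-e^2$. Therefore
\[
U(t)+Q(t)=\|\zeta^\top\hat\phi\|_t^2+e^{-2\lambda t}\big(U(0)+Q(0)\big).
\]
For fixed $t$, the choice $\zeta=\hat\eta(t)$ gives
\begin{equation}\label{low}
\sigma(t)\ge\|\hat\eta(t)^\top\hat\phi\|_t .
\end{equation}
The input of the estimator's filter differs from the noise-free $b(\cdot,E)$ by at most $C|\tilde E|e^{C|\tilde E|}+C\epsilon$. Hence the choice $\zeta=\eta$ and Lemma \ref{lem1} give
\begin{equation}\label{up}
\sigma(t)\le C\big\|\tilde Ee^{C|\tilde E|}\big\|_t+Ce^{-\lambda t}+M_0\epsilon ,
\end{equation}
with constants independent of $\delta$ and of the errors. We set $c_0:=1/M_0$, so that $M_0\epsilon\le\delta$ in both (i) and (ii).

\smallskip
\emph{Step 2: $s$ is bounded.} This step does not use excitation. There are $s_n\to\infty$ with $S(s_n)=E$. Because the slopes of $S$ tend to zero,
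\[
\kappa_n:=\sup_{0\le s'<s_n}\frac{|S(s')-E|}{s_n-s'}\to0 .
\]
We show that $z:=s_n-s$ remains positive if $n$ is large. Take $s_n>s(0)+1$. We may suppose that $z$ reaches the value $1$ at some time $t_0$. Necessarily $t_0\ge(s_n-1-s(0))/\gamma$.

Let $t\ge t_0$ be such that $\dot s\le\lambda z/2$ on $[t_0,t)$. Then $z(t)\ge e^{-\lambda(t-t_0)/2}$, and
\[
z(t')\le\min\{1,\ z(t)e^{\lambda(t-t')/2}\}\ \text{ on }[t_0,t],\qquad
z(t')\le1+\gamma(t_0-t')\ \text{ on }[0,t_0].
\]
Moreover $|\tilde E|\le\kappa_nz$ on $[0,t]$. For $\kappa_n$ small enough these bounds give
\[
|\tilde E(t')|e^{C|\tilde E(t')|}\le C\kappa_nz(t)e^{\lambda(t-t')/2},\qquad 0\le t'\le t .
\]
Also $e^{-\lambda t}\le e^{-\lambda t_0}z(t)$. Thus \eqref{up} yields
\[
\dot s(t)\le C(\kappa_n+e^{-\lambda t_0})z(t)\le\lambda z(t)/4
\]
for $n$ large. Since $\dot s$ is continuous, the inequality $\dot s\le\lambda z/2$ persists for all $t\ge t_0$, and $z$ never vanishes.

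Consequently $s$ increases to a limit $s_\infty\le s_n$. The estimate $\hat E$ stays in the compact interval $J:=S([0,s_n])\subset\R_+$, which contains $E$. Neither $n$ nor $J$ depends on $\delta$ or on the errors.

\smallskip
\emph{Step 3: the residual controls the parameter error.} We claim that
\begin{equation}\label{coer}
\|\zeta^\top\phi(\cdot,\vartheta)\|_t\ge c\big(|\vartheta-E|+|\zeta-\eta|\big)-Ce^{-\lambda t}
\end{equation}
for all large $t$, all $\vartheta\in J$ and all $\zeta$ with $\zeta_1=1$. The function $\phi$ and its first two derivatives in $\vartheta$ are bounded on $[0,\infty)\times J$. Hence
\begin{align*}
\zeta^\top\phi(\cdot,\vartheta)={}&\eta^\top\phi(\cdot,E)+(\zeta-\eta)_{2,10}^\top\phi_{2,10}(\cdot,E)+(\vartheta-E)\,\eta^\top\partial_\vartheta\phi(\cdot,E)\\
&+O\big(|\vartheta-E|\,(|\vartheta-E|+|\zeta-\eta|)\big).
\end{align*}
Lemma \ref{lem1} and the second part of Assumption \ref{ass3} give \eqref{coer} for $\vartheta$ near $E$. By the first part, every other point of $J$ has a neighborhood on which $\|\zeta^\top\phi(\cdot,\vartheta)\|_t\ge c|\zeta|$ for large $t$. Since $|\zeta|\ge1$, a finite cover of $J$ proves the claim.

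Define $m$ by $\dot m=-\lambda m+\dot s$, $m(0)=1$. Then $m\ge e^{-\lambda t}$, and $m\to0$ because $\dot s$ is integrable. Minkowski's inequality gives $\|s(t)-s(\cdot)\|_t\le Cm(t)$. Therefore
\[
\|\hat\phi-\phi(\cdot,\hat E(t))\|_t\le C(m(t)+\epsilon).
\]
Combining this with \eqref{low} and \eqref{coer},
\[
\sigma\ge c(|\tilde E|+|\tilde\eta|)-C(1+|\tilde\eta|)(m+\epsilon).
\]
If $\delta_0$ is small, the term $C|\tilde\eta|(m+\epsilon)$ can be absorbed for large $t$, and we obtain
\begin{equation}\label{key}
|\tilde E|+|\tilde\eta|\le C(\sigma+m+\epsilon).
\end{equation}

\smallskip
\emph{Step 4: convergence.} Integrability of $\dot s$ implies $\liminf\sigma\le\delta$. Since $\hat E$ converges, \eqref{key} gives $\lim|\tilde E|\le C\delta$. Then \eqref{up} gives $\limsup\sigma\le C\delta$, and \eqref{key} gives $\limsup|\tilde\eta|\le C\delta$. We also have $\limsup|\varphi-\phi_{2,10}(\cdot,E)|\le C\delta$. For small $\delta_0$ the signal $\varphi$ is therefore PE, and $F$ is bounded.

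Now let $\delta=\epsilon=0$. Then $S(s_\infty)=E$ and $\sigma\to0$, so eventually $\dot s=\gamma\sigma$. Redefine $z:=s_\infty-s$. The slopes of $S$ are nonzero, so eventually $z\le C|\tilde E|$. By \eqref{key}, $z\le C(\dot s+m)$, and
\[
\frac{\dd}{\dd t}(2z+m)=-\dot s-\lambda m\le-c\,(2z+m).
\]
Thus $z$, $m$ and $\tilde E$ decay exponentially. So do $\sigma$, by \eqref{up}, and $\tilde\eta$, by \eqref{key}.

Finally, \eqref{outb} consists of two scalar linear equations. With $\hat\eta=\eta$, $\hat E=E$ and the exact $T$, they are exponentially stable and are satisfied by $B$ and $x$. Their actual coefficients differ from these by $O(|\tilde\eta|+|\tilde E|+\epsilon)$. This gives the claims for $\hat B$ and $\hat x$, after reducing $\delta_0$ if necessary.
\end{proof}

\subsection{Algebraic independence of the reactor signals}\label{sub3}

In this subsection $T_{in}$ and $T_w$ are positive exponential polynomials on an open interval. The solution of \eqref{sys} is then analytic there. Put
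\[
\Gamma:=dT_{in}+aT_w>0,\qquad g:=\Gamma-(d+a)T .
\]
The signals $T$, $k=k(T)$ and $w$ satisfy
\begin{equation}\label{alg}
\dot T=y:=g+kw,\qquad \dot k=\frac{Ey}{T^2}\,k,\qquad \dot w=\beta-(d+k)w ,
\end{equation}
and $r=kw$ satisfies
\begin{equation}\label{rdot}
\dot r=\Big(\frac{Ey}{T^2}-d\Big)r+k(\beta-r).
\end{equation}
We work inside an algebraic closure of the field of meromorphic functions on the interval, to which $\dd/\dd t$ extends uniquely. Let $K$ be the subfield of elements that are algebraic over the exponential polynomials. It is algebraically closed and stable under $\dd/\dd t$.

\begin{proposition}\label{pro4}
If $T$ is not constant, then $T$, $k$ and $w$ are algebraically independent over $K$.
\end{proposition}

By \eqref{alg} and \eqref{rdot}, the same then holds for $(T,k,r)$ and for $(T,\dot T,\ddot T)$.

We first classify the invariant algebraic surfaces of \eqref{alg}. For this purpose regard $T,k,w$ as indeterminates, and let $\partial_t$ differentiate the coefficients in $K$. On the ring $\mathcal R:=K(T)[k,w]$ define the derivations
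\[
\nabla:=\partial_T+\frac{E}{T^2}\,k\,\partial_k,\qquad
D:=\partial_t+(g+kw)\nabla+\big(\beta-(d+k)w\big)\partial_w .
\]
For real $j$ and $f$ in the algebraic closure $\overline{K(T)}$, let
\[
L_jf:=\partial_Tf+\frac{jE}{T^2}f,\qquad\text{so that}\qquad\nabla(fk^j)=(L_jf)\,k^j .
\]
For $j\neq0$ we use two facts.
\begin{itemize}
\item[(F1)] $L_j$ is injective. Indeed, a Puiseux expansion at $T=0$ shows that $\partial_Tf/f=O(1/T)$ for $f\ne0$.
\item[(F2)] Suppose that $L_jf\in K(T)$ has at most a double pole at $T=0$ and at most simple poles at the other finite points. Then $f\in K[T]$. Indeed, by (F1) all conjugates of $f$ coincide, so $f$ is rational. A pole of $f$ would give $L_jf$ a pole of order at least three if located at $0$, and at least two otherwise.
\end{itemize}

\begin{lemma}\label{lem2}
Up to a factor in $K(T)$, the only irreducible $P\in\mathcal R$ that divides $DP$ is $P=k$.
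\end{lemma}

\begin{proof}
Let $P$ have degree $n$ in $w$, with leading coefficient $P_n\in K(T)[k]$. The coefficient of $w^{n+1}$ in $DP$ is $k\nabla P_n$, so $P_n$ divides $k\nabla P_n$. A nonzero root $f\in\overline{K(T)}$ of $P_n$ would then satisfy $L_{-1}f=0$, contrary to (F1). Hence $P_n$ is a monomial in $k$. This settles the case $n=0$.

Suppose that $n\ge1$. As a polynomial in $w$, $P$ has $n$ distinct roots $W$ in the field of Puiseux series in $1/k$ over $\overline{K(T)}$. The derivations $\partial_t$ and $\nabla$ act on these series termwise. Differentiate $P(W)=0$, and use $(DP)(W)=0$ and $(\partial_wP)(W)\ne0$. This gives
\begin{equation}\label{pde}
kW(\nabla W+1)=\beta-dW-\partial_tW-g\nabla W .
\end{equation}
Since $\beta\ne0$, we have $W\ne0$. Let $fk^j$ be the term of $W$ with the highest exponent. Below, $O$ and $o$ refer to powers of $k$ as $k\to\infty$.

\smallskip
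\emph{The case $j>0$ is impossible.} By (F1), the left side of \eqref{pde} has the nonzero leading term $f(L_jf)k^{2j+1}$, while the right side is $O(k^j)$.

\smallskip
\emph{The case $j=0$ is impossible.} In terms of $Z:=W+T$, equation \eqref{pde} reads
\begin{equation}\label{Z}
\nabla Z=\frac{\beta+\Gamma-dZ-aT-\partial_tZ}{g+k(Z-T)}=O(k^{-1}).
\end{equation}
By (F1), $Z=z_0+z_1k^{-1}+o(k^{-1})$. Moreover $\partial_Tz_0=0$, that is, $z_0\in K$. The terms in $k^{-1}$ give
\[
L_{-1}z_1=a+\frac{\nu}{z_0-T},\qquad \nu:=\beta+\Gamma-(d+a)z_0-\dot z_0\in K .
\]
By (F2), $z_1$ is a polynomial in $T$. The behavior at $T=\infty$ forces $z_1=aT+\nu_1$ with $\nu_1\in K$. Hence
\[
-\frac{E(aT+\nu_1)}{T^2}=\frac{\nu}{z_0-T}.
\]
Since $a\ne0$, this requires $z_0=0$, $\nu_1=0$ and $\beta+\Gamma=aE$. Equation \eqref{Z} becomes
\[
\nabla Z=\frac{a(E-T)-daTk^{-1}+o(k^{-1})}{-kT+(\Gamma-dT)+o(1)} .
\]
The coefficient $z_2$ of $k^{-2}$ in $Z$ therefore satisfies
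\[
L_{-2}z_2=\frac{a(\Gamma+dE)}{T}-\frac{aE\Gamma}{T^2}.
\]
By (F2) and the behavior at $T=\infty$, we get $z_2\in K$. Then $L_{-2}z_2$ has no term in $1/T$, so $\Gamma+dE=0$. This contradicts $\Gamma>0$.

\smallskip
\emph{At most one root has $j<0$.} For such a root \eqref{pde} gives $W=\beta k^{-1}+o(k^{-1})$. Suppose that there are two, $W_1$ and $W_2$, and that their difference has highest exponent $i$. Subtracting their equations,
\[
k(W_1-W_2)(\nabla W_1+1)+kW_2\nabla(W_1-W_2)=O(k^i).
\]
The first term has highest exponent $i+1$ and the second is $O(k^i)$, a contradiction.

\smallskip
It follows that $n=1$. Since $P_1$ is a monomial, $W$ is a Laurent polynomial in $k$, with highest term $\beta k^{-1}$. Let its lowest term be $f_1k^{-l}$. If $l\ge2$, the nonzero term $f_1(L_{-l}f_1)k^{1-2l}$ on the left of \eqref{pde} cannot be cancelled, because all other exponents are larger. Hence $W=\beta/k$, and \eqref{pde} reduces to $E(g+\beta)=dT^2$. This is false, since $g$ is affine in $T$. So $n\geq1$ is impossible.
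\end{proof}

We also need the following theorem of Ax \cite{AX}. \emph{Let $f_1,\dots,f_l$ be analytic functions on an interval, no nontrivial rational linear combination of which is constant. Then $\mathbb C(f_1,\dots,f_l,e^{f_1},\dots,e^{f_l})$ has transcendence degree at least $l+1$ over $\mathbb C$.}

\begin{proof}[Proof of Proposition \ref{pro4}]
\emph{Step 1: $T$ is transcendental over $K$.} Suppose that $T\in K$, so that $r=\dot T-g\in K$. We show that $1/T$ is affine in $t$.

If $r\equiv\beta$, this follows from \eqref{rdot}, which gives $E\dot T/T^2=d$. Otherwise \eqref{rdot} gives $k\in K$. Then $T$ and $k$ are algebraic over a field $\mathbb C(t,e^{\omega_1t},\dots,e^{\omega_nt})$ with rationally independent $\omega_i$. This field has transcendence degree at most $n+1$. Ax's theorem, applied to $\omega_1t,\dots,\omega_nt,E/T$, shows that a nontrivial rational combination of these functions is constant. It must involve $E/T$, so $1/T$ is again affine.

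It follows that $k$ is an entire function of $t$. Then $(w,T)$ solves a linear system with entire coefficients, so $T$ extends to an entire function. Thus the affine function $1/T$ has no complex zero, and $T$ is constant. This is a contradiction.

\smallskip
\emph{Step 2: $k$ and $w$ are not both algebraic over $K(T)$.} Suppose that $K(T,k,w)$ has finite degree $n$ over $K(T)$. Let $u:=T-T_0$ with $T_0\in K$, or $u:=1/T$. Consider any of the $n$ embeddings of this field, over $K(T)$, in the Puiseux series in $u$ with coefficients in $K$. Here $O$ and $o$ refer to $u\to0$, and a pole means negative order.

On these series $\dd/\dd t$ acts as differentiation of the coefficients plus $\dot u\,\partial_u$. Indeed, the two derivations agree on $K(u)$, hence on its algebraic extensions. Therefore every $f\neq0$ satisfies
\begin{equation}\label{logder}
\frac{\dot f}{f}=\big(\ord f+o(1)\big)\frac{\dot u}{u}+O(1).
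\end{equation}

For $u=T$ and $f=k$, this reads $Ey/T^2=O(1)\,y/T+O(1)$. Hence $y=O(T^2)$ at $T=0$.

Next suppose that $y$ has a pole at some $T_0\ne0$, or that $y/T$ has a pole at $T=\infty$. In both cases $\dot u/u$ has a pole and $Ey/T^2=o(\dot u/u)$. Formula \eqref{logder} with $f=k$ gives $\ord k=0$. Then $w=(y-g)/k$ has a pole, and by \eqref{logder} so does $\dot w/w$. But $\dot w/w=\beta/w-d-k=O(1)$, a contradiction.

The norm of $y$ over $K(T)$ is the product of its $n$ expansions at any given point. We have shown that this norm has no finite pole, has degree at most $n$ and vanishes to order at least $2n$ at $T=0$. It is therefore zero. Hence $\dot T=y=0$, a contradiction.

\smallskip
\emph{Step 3: conclusion.} By Step 1 the elements of $\mathcal R$ can be evaluated along the trajectory, and this evaluation takes $D$ to $\dd/\dd t$. Its kernel is a prime ideal that is stable under $D$. A nonzero prime ideal of $K(T)[k,w]$ is either maximal or generated by one irreducible polynomial. The first case is excluded by Step 2. In the second, Lemma \ref{lem2} shows that the generator is $k$, which does not vanish along the trajectory. So the kernel is zero.
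\end{proof}

\subsection{Identifiability and verification of the excitation}\label{sub4}

We now show that \eqref{true} is the only relation of its form.

\begin{lemma}\label{lem3}
In the setting of Subsection \ref{sub3}, let $T$ be non-constant and $\psi=\psi(T,\vartheta)$ with $\vartheta>0$. For $i=0,1,2$ let $\ell_i=\alpha_ir+\mu_iT+\nu_i$, with $\alpha_i,\mu_i\in\R$ and $\nu_i\in K$. Suppose that the $\ell_i$ are not all zero and that
\begin{equation}\label{rel}
p(\psi\ell_0)+\psi\ell_1+\ell_2=0 .
\end{equation}
Then $\vartheta=E$ and $(\ell_0,\ell_1,\ell_2)=\alpha_0\big(r,\ dr,\ k_r(r-\beta)\big)$.
\end{lemma}

\begin{proof}
By Proposition \ref{pro4} we may treat $T,k,r$ as independent variables over $K$, with $y=g+r$. By \eqref{rdot}, relation \eqref{rel} is $\psi G+\ell_2=0$, where
\begin{equation}\label{G}
G:=\alpha_0(\beta-r)k+\alpha_0\Big(\frac{Ey}{T^2}-d\Big)r+\mu_0y+\dot\nu_0-\frac{\vartheta y}{T^2}\,\ell_0+\ell_1 .
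\end{equation}

Suppose first that $\ell_2=0$, so that $G=0$. The coefficient of $k$ gives $\alpha_0=0$. The coefficient of $r$ then gives
\[
\mu_0+\alpha_1=\frac{\vartheta(\mu_0T+\nu_0)}{T^2}.
\]
Hence $\mu_0=\nu_0=0$. Thus $\ell_0=0$ and $\ell_1=G=0$. A relation with $\ell_2=0$ is therefore trivial.

So $\ell_2\ne0$, and $\psi=-\ell_2/G$ is a quotient $P/\bar P$ of coprime elements of $\mathcal R$. Since $\dot\psi=-\vartheta y\psi/T^2$,
\[
\bar P\,DP-P\,D\bar P=-\frac{\vartheta y}{T^2}\,P\bar P .
\]
Thus $P$ divides $DP$ and $\bar P$ divides $D\bar P$. The same holds for their irreducible factors. Lemma \ref{lem2} gives $\psi=fk^{-l}$, with $0\neq f\in K(T)$ and $l$ an integer.

The coefficient of $w$ in $D\psi=-\vartheta y\psi/T^2$ gives $L_{\vartheta/E-l}f=0$. By (F1), $\vartheta=lE$, so $l\ge1$. But $G=-\ell_2k^l/f$ has degree at most one in $k$ in the variables $T,k,r$. Hence $l=1$, $\vartheta=E$ and $\psi=k_r/k$.

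The coefficient of $k$ in $k_rG+k\ell_2=0$ now gives $\ell_2=\alpha_0k_r(r-\beta)$. Subtracting $\alpha_0$ times \eqref{true} from \eqref{rel} leaves a relation whose third function is zero. That relation is trivial, which proves the claim.
\end{proof}

Since $\dot T=r+g$, every real linear combination of $1$ and the entries of $\xi$ has the form required of the $\ell_i$.

\begin{proof}[Proof of Proposition \ref{pro2}]
If $T$ is constant, $(k_0,E)$ can be replaced by any pair that gives the same $k(T)$. Suppose that $T$ is not constant, and let a second reactor, marked with bars, produce the same temperatures. Its identity \eqref{true} is a relation \eqref{rel} with $\vartheta=\bar E$, $\alpha_0=1$ and
\[
(\ell_0,\ell_1,\ell_2)=\big(\bar r,\ \bar d\bar r,\ \bar k_r(\bar r-\bar\beta)\big).
\]
Lemma \ref{lem3} gives $\bar E=E$ and $\bar r=r$. Since $r$ is not constant, it also gives $\bar d=d$, $\bar k_r=k_r$ and $\bar\beta=\beta$. Then $0=\bar r-r=(\bar a-a)(T-T_w)$, and $T\notin K$ implies $\bar a=a$. Thus $\bar\theta=\theta$, and $x=r/(Bk)$ is determined too.
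\end{proof}

\begin{lemma}\label{lem4}
Assumptions \ref{ass1} and \ref{ass2} imply Assumption \ref{ass3}.
\end{lemma}

\begin{proof}
Take $\tau=1$ in case (a) and $\tau=3\tau_2$ in case (b). Suppose that one of the signals $f$ in Assumption \ref{ass3} is not PE. Then there are times $t_j\to\infty$ and unit vectors $\zeta^j$ with
\[
\int_{t_j}^{t_j+\tau}\big((\zeta^j)^\top f\big)^2\to0 .
\]
Shift these windows to $[0,\tau]$ and pass to a subsequence. We may assume that $\zeta^j$ converges, that the inputs converge boundedly almost everywhere, and that $(x,T)$ converges uniformly. The limit is a trajectory of \eqref{sys}, for which we keep the same notation.

Apply $(p+2\lambda)^3$ and pass to the limit in distributions. On $(0,\tau)$ the limit trajectory satisfies one of the relations
\begin{align}
\zeta^\top\Omega(\cdot,\vartheta)&=0, &&\vartheta\ne E,\quad\zeta\ne0,\label{r1}\\
\zeta^\top\Omega(\cdot,E)+\zeta_0\,\eta^\top\partial_\vartheta\Omega(\cdot,E)&=0, &&\zeta_1=0,\quad(\zeta_0,\zeta)\ne0,\label{r2}
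\end{align}
with $\zeta\in\R^{10}$ and $\zeta_0\in\R$. It also has two properties.
\begin{itemize}
\item[(P1)] $T_w-T_{in}$ is not constant on $(0,\tau)$.
\item[(P2)] On some subinterval the inputs are positive exponential polynomials, $T_w\not\equiv T_{in}$, and $T$ is not constant.
\end{itemize}
In case (a), the limit inputs have the same frequencies and amplitudes as the original ones, and so do their linear combinations. This gives (P1). If $T$ were constant, \eqref{alg} would make $\Gamma$ a constant plus a real exponential. That is impossible for a non-constant sum of sinusoids, so (P2) holds. In case (b), the limit $T_w$ has a jump in $[\tau_2,2\tau_2]$. It is constant and different from $T_{in}$ on an interval on each side of this jump. Since $\dot T$ jumps with $T_w$, the temperature is not constant on at least one of these intervals.

We work on the subinterval in (P2). First we show that $\zeta_0=0$ in \eqref{r2}. Using $\partial_\vartheta\psi=(1/T-1/T_r)\psi$ and $\psi r=k_rw$, we find
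\[
\eta^\top\partial_\vartheta\Omega(\cdot,E)=k_r\Big[-\frac{(g+r)r}{kT^2}+\Big(\frac1T-\frac1{T_r}\Big)(\beta-r)\Big].
\]
This has degree two in $r$ over $K(T,k)$. On the other hand, $\zeta^\top\Omega(\cdot,E)$ has degree at most one, because the coefficient of $r^2$ in \eqref{G} is $\alpha_0(E-\vartheta)/T^2$. Proposition \ref{pro4} gives $\zeta_0=0$.

By \eqref{Omega}, both \eqref{r1} and \eqref{r2} now have the form \eqref{rel}, with
\[
\ell_0=\zeta_{1,3}^\top\xi,\qquad\ell_1=\zeta_{4,6}^\top\xi,\qquad\ell_2=\zeta_{7,9}^\top\xi+\zeta_{10},\qquad\alpha_0=\zeta_1 .
\]
In the first $\vartheta\ne E$, and in the second $\alpha_0=0$. In either case Lemma \ref{lem3} gives $\ell_0=\ell_1=\ell_2=0$ on the subinterval.

The functions $\dot T$, $T$ and $1$ are linearly independent over $K$. Hence each of $\zeta_{1,3}$, $\zeta_{4,6}$ and $\zeta_{7,9}$ is a multiple of $\col(0,1,-1)$. Since $T_w\not\equiv T_{in}$ on the subinterval, the first two vanish. On the whole window the relation then reads
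\[
\zeta_8(T_w-T_{in})+\zeta_{10}=0 .
\]
By (P1), $\zeta=0$. This is a contradiction.
\end{proof}

Proposition \ref{pro1} follows from Proposition \ref{pro3} and Lemma \ref{lem4}, with the estimator \eqref{est}, \eqref{out}.

\section{Concluding Remarks}

We have shown that the conversion and all the thermally identifiable parameters of the classical CSTR can be estimated on-line, globally and exponentially, when:
\begin{itemize}
\item the reactor, feed and jacket temperatures are measured without error;
\item the reactor exchanges heat with the jacket and the heat of reaction is nonzero;
\item the inputs satisfy Assumption \ref{ass2}, for which one sinusoid suffices, or more generally the trajectory satisfies Assumption \ref{ass3}.
\end{itemize}
No concentration measurement, kinetic constant, parameter bound or knowledge of the sign of $\Delta H$ is needed. The feed temperature need not be varied.

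In one respect the result asks for more than \cite{PYR}: the on-line estimator uses persistent excitation, whereas theirs uses interval excitation. By Proposition \ref{pro2}, one non-constant record with exponential polynomial inputs already determines the reactor, but we do not claim that \eqref{est} converges from such a record alone.

The excitation result is qualitative. It gives no lower bound on the level of excitation, which can be very small for small input amplitudes. The search for $E$ may have a long transient, and we report no simulations. The estimate $\hat E$ eventually approaches its limit from one side, so we prove global convergence and not Lyapunov stability. An error that is not dominated by the dead zone may push $\hat E$ past $E$ and start a new sweep.

Two problems remain open. One is to quantify the excitation, so as to choose the amplitude and frequency of the test signal. The other is to treat different reaction orders and several reactions, since Lemma \ref{lem1} relies on having a single mass balance that is linear in the concentration.

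\begin{thebibliography}{99}
\bibitem{AX} J. Ax, On Schanuel's conjectures, \emph{Ann. of Math.} 93 (1971) 252--268.
\bibitem{BDO} O. Bassik, A. Demin, A. Ovchinnikov, Practical algebraic parameter estimation for noisy data via Gaussian process regression, arXiv:2609.30451, 2026.
\bibitem{BASDOC} G. Bastin, D. Dochain, \emph{On-line Estimation and Adaptive Control of Bioreactors}, Elsevier, 1990.
\bibitem{BASGEV} G. Bastin, M. Gevers, Stable adaptive observers for nonlinear time-varying systems, \emph{IEEE Trans. Automat. Control} 33 (1988) 650--658.
\bibitem{BMR} S. Bonnabel, P. Martin, P. Rouchon, Symmetry-preserving observers, \emph{IEEE Trans. Automat. Control} 53 (2008) 2514--2526.
\bibitem{BOYSAS} S. Boyd, S. Sastry, Necessary and sufficient conditions for parameter convergence in adaptive control, \emph{Automatica} 22 (1986) 629--639.
\bibitem{DOC} D. Dochain, State and parameter estimation in chemical and biochemical processes: a tutorial, \emph{J. Process Control} 13 (2003) 801--818.
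\bibitem{GOLPER} G. Golub, V. Pereyra, The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate, \emph{SIAM J. Numer. Anal.} 10 (1973) 413--432.
\bibitem{KRERES} A. Krener, W. Respondek, Nonlinear observers with linearizable error dynamics, \emph{SIAM J. Control Optim.} 23 (1985) 197--216.
\bibitem{LJUGLA} L. Ljung, T. Glad, On global identifiability for arbitrary model parametrizations, \emph{Automatica} 30 (1994) 265--276.
\bibitem{MAR} B. M{\aa}rtensson, The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization, \emph{Systems Control Lett.} 6 (1985) 87--91.
\bibitem{NIS} K. Nishioka, A note on the transcendency of Painlev\'e's first transcendent, \emph{Nagoya Math. J.} 109 (1988) 63--67.
\bibitem{GPEBO} R. Ortega, A. Bobtsov, N. Nikolaev, J. Schiffer, D. Dochain, Generalized parameter estimation-based observers: application to power systems and chemical-biological reactors, \emph{Automatica} 129 (2021) 109635.
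\bibitem{PYR} A. Pyrkin, A. Bobtsov, R. Ortega, J. G. Romero, D. Dochain, A globally convergent estimator of the parameters of the classical model of a continuous stirred tank reactor, arXiv:2302.05731, 2023.
\bibitem{SUS} H. Sussmann, Single-input observability of continuous-time systems, \emph{Math. Systems Theory} 12 (1979) 371--393.
\bibitem{TYU08} I. Tyukin, E. Steur, H. Nijmeijer, C. van Leeuwen, Nonuniform small-gain theorems for systems with unstable invariant sets, \emph{SIAM J. Control Optim.} 47 (2008) 849--882.
\bibitem{TYU13} I. Tyukin, E. Steur, H. Nijmeijer, C. van Leeuwen, Adaptive observers and parameter estimation for a class of systems nonlinear in the parameters, \emph{Automatica} 49 (2013) 2409--2423.
\end{thebibliography}

\end{document}
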